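# Sharp Worst-Case Bounds for the 1D Envelope Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional (1D) algorithm of Cook and Zhang replaces an optimization over $u$-dimensional subspaces by $u$ optimizations over lines. Assuming that each of these is solved globally, we determine how much likelihood the replacement can lose. The maximal likelihood ratio statistic is at most $u$ times the statistic attained by the algorithm. This factor is exact, even for samples from a correctly specified normal model with one predictor and known $u$. When the matrix to be reduced has condition number at most $\kappa$, the worst-case factor is, up to absolute constants,
$$\min\{u,\ L^{4/3}(\log L)^{-2/3}\},\qquad L=3+\log\kappa .$$
We also show that two sequential methods whose consistency Cook and Zhang doubted can be inconsistent.

## 1 Introduction

An envelope is a subspace that separates the variation relevant to a multivariate parameter from variation that only adds noise. Envelopes were introduced for response reduction by Cook, Li and Chiaromonte (2010), and extended to partial reduction by Su and Cook (2011) and to predictor reduction by Cook, Helland and Su (2013). Cook and Zhang (2014) showed that all three likelihoods lead to one objective function on a Grassmann manifold. They also proposed the 1D algorithm, which finds the best single direction, projects it out and repeats. They recommended it both as an estimator and as a starting value for full Grassmann (FG) optimization.

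Their justification is in terms of Fisher consistency and $\sqrt n$-consistency, so it concerns a fixed population and the true envelope dimension. It does not say how well the algorithm fits a given data set at a given working dimension. Later work recognized the gap. Cook, Forzani and Su (2015) noted that likelihood ratio tests become problematic because the algorithm does not return the FG optimum. Zhang and Mai (2017) observed that its output need not be even a local optimum, and based dimension selection on the sum of its stepwise objective values. We know of no earlier bound on the worst-case size of the gap.

In this article we find how far the guarantees for the 1D algorithm can be strengthened in this direction. First, the algorithm always attains a fraction $1/u$ of the maximal likelihood ratio statistic, and no larger fraction can be promised. In our example the maximum likelihood estimator recovers the envelope, while the algorithm selects $u-1$ immaterial directions. Continuous descent from its output does not repair the error. Second, a bound $\kappa$ on the condition number gives a guarantee free of the dimensions, the signal strength and the model. The factor lost is at most of order $(\log\kappa)^{4/3}/(\log\log\kappa)^{2/3}$, and we construct examples attaining this order. Our lower bounds are for the algorithm with exact steps, so a better solver for the one-dimensional problems cannot remove them.

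The closest analyses that we know concern the selection of vectors spanning a large volume (Çivril and Magdon-Ismail 2009; Di Summa et al. 2014; Nikolov 2014). Lemma A1 writes the envelope objective as a volume. The 1D algorithm is not the greedy algorithm for that volume, however, and our examples exploit the difference.

Section 2 reviews the algorithm and describes how it loses information. Sections 3 and 4 give the worst case for a given dimension and for a given condition number. Section 5 treats the two other sequential methods, and Section 6 concludes. All proofs are in the Appendix.

We write $|A|$ for a determinant, $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, and $e_j$ for a coordinate vector. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Symmetric matrices are ordered in the semidefinite sense, and $\operatorname{cond}(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$.

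## 2 Review of the 1D algorithm

### 2.1 Definitions

Let $M>0$ and $U\ge0$ be $d\times d$ matrices, and let $N=M+U$. They may be population or sample matrices. The envelope $\mathcal E_M(U)$ is the smallest $M$-invariant subspace containing $\operatorname{span}(U)$. For a working dimension $u<d$, FG optimization minimizes
$$J(\Gamma)=\log|\Gamma^TM\Gamma|+\log|\Gamma^TN^{-1}\Gamma|$$
over semi-orthogonal $\Gamma\in\mathbb R^{d\times u}$.

**Definition 1.** The *gain* of $\mathcal V=\operatorname{span}(\Gamma)$ is $H(\mathcal V)=-J(\Gamma)$. The largest gain of a $u$-dimensional subspace is $F_u=F_u(M,N)$.

For response envelopes in the normal model $Y=\alpha+\beta X+\varepsilon$, one takes the sample covariance matrices $M=S_{Y|X}$ and $N=S_Y$. Then $nH(\mathcal V)$ is the likelihood ratio statistic for $\beta=0$ against the envelope model with subspace $\mathcal V$, and $nF_u$ is its maximum. Subspaces spanned by eigenvectors of $M$ show that $F_u\ge0$, and that $F_1>0$ if $U\ne0$.

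**The 1D algorithm.** Start with $\mathcal G_0=\{0\}$. Let $M_k$ and $N_k$ denote the restrictions of the quadratic forms $M$ and $N$ to $\mathcal G_k^\perp$. For $k=1,\dots,u$:

1. Choose a unit vector $g_k\in\mathcal G_{k-1}^\perp$ that globally minimizes $\log(g^TM_{k-1}g)+\log(g^TN_{k-1}^{-1}g)$. Denote the minimum by $-\gamma_k$.
2. Set $\mathcal G_k=\operatorname{span}(g_1,\dots,g_k)$.

We call $(M_k,N_k)$ the *deflated pair*, and any sequence of such choices a *run*. Thus $\gamma_k=F_1(M_{k-1},N_{k-1})$.

**Definition 2.** The *worst-case factor* $\rho(u,\kappa)$ is the supremum of $F_u/H(\mathcal G_u)$ over all $d>u$, all $M>0$ with $\operatorname{cond}(M)\le\kappa$, all nonzero $U\ge0$ and all runs.

### 2.2 How deflation loses information

An informal example shows the mechanism. Let $X,\varepsilon_1,\varepsilon_2$ be independent standard normal variables, let $b$ be large, and put
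$$Z_1=bX+\varepsilon_1,\qquad Z_2=b^2X+\varepsilon_2,\qquad Y=(tZ_1,Z_2)^T .$$
As $t\to\infty$, there are directions near $e_1$ and $e_2$ with gains $\log(1+b^2)$ and $\log\{(1+b^2+b^4)/(1+b^2)\}$. Both are about $2\log b$, and the first is slightly larger.

The algorithm therefore selects a direction near $e_1$, with a tilt of order $1/t$. Because $Y_1$ is of order $t$, this tilt matters. The response that remains is the residual of $Z_2$ on $Z_1$,
$$\frac{b^2}{1+b^2}X+\varepsilon_2-\frac{b^3}{1+b^2}\varepsilon_1 .$$
Its signal-to-noise ratio is about $b^{-2}$. A direction worth $2\log b$ now appears to be worth almost nothing. If immaterial responses are present, their chance correlations with $X$ may be preferred to it. One deflation can hide any number of directions in this way.

## 3 The worst case for a given dimension

We begin with an elementary guarantee.

**Proposition 1.** *Every run satisfies $\gamma_1\ge\dots\ge\gamma_u\ge0$ and*
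$$\sum_{k=1}^u\gamma_k\le H(\mathcal G_u)\le F_u\le u\gamma_1 .$$
*In particular, $\rho(u,\kappa)\le u$.*

The first direction alone thus secures a fraction $1/u$ of the optimal gain. The other $u-1$ steps may add only a negligible fraction. To show this, take $r=2u-1$ responses, one predictor and independent standard normal errors:
$$Y_j=t^{\,r-j}(b_jX+\varepsilon_j),\qquad b_j=\begin{cases}0,&1\le j<u,\\ K^{j-u+1}\log K,&u\le j\le r,\end{cases}\tag{3.1}$$
where $K,t>1$. The error covariance matrix is diagonal with distinct entries. Hence the envelope is $\mathcal E=\operatorname{span}(e_u,\dots,e_r)$, of dimension $u$. Let $\mathcal W=\operatorname{span}(e_1,\dots,e_u)$, which contains all of $\mathcal E^\perp$.

**Proposition 2.** *Fix $u\ge2$, $n\ge2u+1$, predictor values $X_1,\dots,X_n$ that are not all equal, and $\eta>0$. There are $K$ and $t$ such that, for a sample from (3.1) with $M=S_{Y|X}$ and $N=S_Y$, the following hold with probability at least $1-\eta$.*

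1. *Every FG optimum $\widehat{\mathcal E}$ satisfies $\|P_{\widehat{\mathcal E}}-P_{\mathcal E}\|\le\eta$.*
2. *Every run satisfies $\|P_{\mathcal G_u}-P_{\mathcal W}\|\le\eta$ and $H(\mathcal G_u)\le(1/u+\eta)F_u$.*
3. *Both bounds in part 2 hold for every subspace joined to $\mathcal G_u$ by a continuous path along which $J$ does not increase.*

*Consequently $\sup_\kappa\rho(u,\kappa)=u$.*

**Remark 1.** The parameters in Proposition 2 depend on $n$, so it makes no claim about consistency at a fixed parameter. It shows that no sample size makes the 1D estimator uniformly comparable to the maximum likelihood estimator. The failure occurs with large immaterial variation, which is the setting that envelopes are designed for.

## 4 The worst case for a given condition number

Model (3.1) uses widely separated variances. The next proposition shows that poor conditioning is necessary for a large loss. Throughout, put
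$$L=3+\log\kappa,\qquad \Lambda=\Lambda(\kappa)=\frac{L^{4/3}}{(\log L)^{2/3}} .$$

**Proposition 3.** *If $\operatorname{cond}(M)\le\kappa$ and $U\ge0$, then every run satisfies*
$$F_u\le30\,\Lambda\sum_{k=1}^u\gamma_k\le30\,\Lambda\,H(\mathcal G_u).$$

There is no restriction on $d$, on the working dimension $u<d$, or on the size or rank of $U$. The sum $\sum_k\gamma_k$ is, up to sign, the measure of fit in the 1D criterion of Zhang and Mai (2017). It is therefore within a factor $30\Lambda$ of its FG counterpart at every working dimension.

The bound is matched by the following construction.

**Proposition 4.** *There are absolute constants $m_0$ and $C_0$ with the following property. For all integers $u>m\ge m_0$, there are $d>u$, $M>0$ and $U\ge0$ such that*
$$\log\operatorname{cond}(M)\le C_0\,m^{3/4}(\log m)^{1/2},$$
*the run is unique up to signs, and $F_u>(m/120)H(\mathcal G_u)>0$.*

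Together these results determine the worst-case factor in both arguments.

**Proposition 5.** *There is an absolute constant $c>0$ such that, for all $u\ge1$ and $\kappa\ge1$,*
$$c\min\{u,\Lambda(\kappa)\}\le\rho(u,\kappa)\le\min\{u,30\Lambda(\kappa)\}.$$

**Remark 2.** The exponent $4/3$ comes from balancing two uses of the spectrum. The construction has $m$ directions with gains of order $s^2$, which occupy a range $ms$ of log eigenvalues. Above them is a buffer of directions with gains of order $\sigma^2$, which occupies a range of order $\sigma^{-1}\log(1/\sigma)$. The buffer allows one further direction, with gain of order $s^2$, to hide all $m$ when it is deflated. The algorithm then collects order $s^2+m\sigma^2$ in place of $ms^2$. Setting $m\sigma^2=s^2$ and equating the two ranges gives a total range of order $m^{3/4}(\log m)^{1/2}$.

**Remark 3.** Because the run in Proposition 4 is unique, its output is continuous at that pair $(M,U)$. The inequality for $F_u$ therefore holds with probability tending to one when $M$ and $U$ are replaced by consistent estimators. In this example, unlike (3.1), $U$ has rank greater than one and $u$ is smaller than the envelope dimension.

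## 5 Other sequential methods

Since deflation causes the loss, one might leave $M$ and $N$ unchanged. Cook and Zhang (2014, Remark 2) considered minimizing $\log(w^TMw)+\log(w^TN^{-1}w)$ repeatedly over unit vectors, subject to
$$w_{k+1}^Tw_j=0\quad(j\le k)\qquad\text{or}\qquad w_{k+1}^TMw_j=0\quad(j\le k).\tag{5.1}$$
They found these methods inferior in simulations and doubted their consistency. A lemma used for Proposition 4 also settles this question.

**Proposition 6.** *For every $u\ge2$ and $d\ge2u-1$, there are $M>0$ and a rank-one $U\ge0$ such that $\mathcal E=\mathcal E_M(U)$ has dimension $u$, and both methods in (5.1) give $w_1\in\mathcal E$ and $w_2,\dots,w_u\in\mathcal E^\perp$. If $M$ and $U$ are replaced by consistent estimators, the estimated projection $\widehat P$ satisfies $\|\widehat P-P_{\mathcal E}\|_F^2\to2(u-1)$ in probability.*

## 6 Conclusion

With exact steps, the 1D algorithm has a finite-sample guarantee that requires no model. It attains a fraction of the optimal gain of order at least $1/\min\{u,\Lambda(\kappa)\}$, and this order cannot be improved. The fraction is bounded away from zero when the condition number is bounded. Without such a bound it can be arbitrarily close to $1/u$, even under a correct model and after continuous descent.

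These are worst-case statements, and our examples have extreme scales. We have not determined the best constants in Proposition 5, or whether its lower bound holds when $U$ is restricted to rank one.

## A Appendix: Proofs and Technical Details

### A.1 Proposition 1

The definitions of $H$ and $F_u$ make sense for any two positive definite matrices $M$ and $N$. Put
$$h(w)=\{(w^TMw)(w^TN^{-1}w)\}^{1/2},$$
so that $h(w)\ge e^{-F_1/2}\|w\|^2$. For any basis matrix $W$ of $\mathcal V$,
$$H(\mathcal V)=2\log|W^TW|-\log|W^TMW|-\log|W^TN^{-1}W|.\tag{A1}$$

**Lemma A1.** *For any $M,N>0$, each subspace $\mathcal V$ has a basis $W=(w_1,\dots,w_u)$ that is orthogonal for both $M$ and $N^{-1}$ and has $h(w_i)=1$. For this basis, $H(\mathcal V)=2\log|W^TW|\le uF_1$.*

*Proof.* Diagonalize the two forms simultaneously on $\mathcal V$ and rescale. Then apply (A1), Hadamard's inequality and $\|w_i\|^2\le e^{F_1/2}$. ∎

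Consider a run, and extend $M_k$ and $N_k^{-1}$ by zero on $\mathcal G_k$. Let
$$a_k=g_k^TM_{k-1}g_k,\qquad b_k=g_k^TN_{k-1}^{-1}g_k,\qquad c_k=(a_kb_k)^{1/2}=e^{-\gamma_k/2}.$$
The Lagrange condition at step $k$ is $M_{k-1}g_k/a_k+N_{k-1}^{-1}g_k/b_k=2g_k$. Hence there is $v_k\in\mathcal G_k^\perp$ with
$$M_{k-1}g_k=a_k(g_k+v_k),\qquad N_{k-1}^{-1}g_k=b_k(g_k-v_k).$$
Comparison of blocks and the block inverse formula give
$$\begin{aligned}M_{k-1}+a_kv_kv_k^T&=a_k(g_k+v_k)(g_k+v_k)^T+M_k,\\ N_{k-1}^{-1}&=b_k(g_k-v_k)(g_k-v_k)^T+N_k^{-1}.\end{aligned}\tag{A2}$$
Summing over $k\le j$, we obtain
$$\begin{aligned}\widetilde M_j:=M+\sum_{k\le j}a_kv_kv_k^T&=\sum_{k\le j}a_k(g_k+v_k)(g_k+v_k)^T+M_j,\\ N^{-1}&=\sum_{k\le j}b_k(g_k-v_k)(g_k-v_k)^T+N_j^{-1}.\end{aligned}\tag{A3}$$
In an orthonormal basis beginning with $g_1,\dots,g_j$, the vectors $g_k+v_k$ are the first $j$ columns of a unit triangular matrix. The same holds for the vectors $g_k-v_k$.

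With $G=(g_1,\dots,g_u)$, it follows that $|G^TN^{-1}G|=\prod_kb_k$. Hadamard's inequality gives $|G^TMG|\le\prod_ka_k$. Thus $\sum_k\gamma_k\le H(\mathcal G_u)\le F_u\le u\gamma_1$. Applying this chain with $u=2$ to each deflated pair gives $\gamma_{k+1}\le\gamma_k$. Finally, $\gamma_k\ge0$ because $N_{k-1}\ge M_{k-1}$. ∎

### A.2 Proposition 2

Call a sequence of pairs $(M,N)$ *graded with limit* $(A,B)$ if there are positive diagonal matrices $D=\operatorname{diag}(d_i)$ with
$$d_{i+1}/d_i\to0,\qquad D^{-1}MD^{-1}\to A>0,\qquad D^{-1}ND^{-1}\to B>0 .$$
Let $A_{[i]}$ be the leading $i\times i$ block of $A$, and let $\pi_i(A)=|A_{[i]}|/|A_{[i-1]}|$ be its $i$th pivot.

**Lemma A2.** *Let $(M,N)$ be graded with limit $(A,I)$, and put $\delta_i=-\log\pi_i(A)$.*

*(a) For every index set $\mathcal I$, there are subspaces tending to $\operatorname{span}(e_i:i\in\mathcal I)$ whose gains tend to $\sum_{i\in\mathcal I}\delta_i$. No sequence with this limit has a larger upper limit of gains.*

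*(b) If $H(\mathcal V)$ is bounded below, every limit point of $\mathcal V$ is a coordinate subspace.*

*(c) Suppose the first direction $g$ of a run converges. Then its limit is $\pm e_i$ for an index $i$ maximizing $\delta_i$. Moreover, $g^\perp$ has an orthonormal basis $f_j\to e_j$, $j\ne i$, in which the deflated pair is graded. Its limit is obtained by deleting row and column $i$ from $A$ and $I$.*

*Proof.* (a) Factor $M=T_M\operatorname{diag}\{\pi_i(M)\}T_M^T$ with $T_M$ unit lower triangular, and factor $N$ likewise. The matrices $D^{-1}T_MD$ and $D^{-1}T_ND$ converge, so $T_M,T_N\to I$. Also $\pi_i(M)\sim d_i^2e^{-\delta_i}$ and $\pi_i(N)\sim d_i^2$. We have
$$w^TMw=\sum_i\pi_i(M)(T_M^Tw)_i^2,\qquad w^TN^{-1}w=\sum_i\frac{(T_N^{-1}w)_i^2}{\pi_i(N)}.\tag{A4}$$
By Cauchy–Schwarz, $h(w)\ge\{1-o(1)\}w^TCw$ uniformly in $w$, where $C=\operatorname{diag}(e^{-\delta_i/2})$. For the basis in Lemma A1, Hadamard's inequality gives $|W^TCW|\le1+o(1)$. Hence $H(\operatorname{span}\Gamma)\le-2\log|\Gamma^TC\Gamma|+o(1)$ uniformly in semi-orthogonal $\Gamma$. This proves the upper bound.

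For attainment, choose $\xi=(\xi_1,\dots,\xi_{i-1},1,0,\dots,0)^T$ with $\xi^TA\xi=\pi_i(A)$, and set $w_i=d_iD^{-1}\xi$. Then $w_i\to e_i$, $w_i^TMw_i\sim d_i^2e^{-\delta_i}$ and $w_i^TN^{-1}w_i\sim d_i^{-2}$. Apply (A1) and Hadamard's inequality to $(w_i:i\in\mathcal I)$.

(b) The product $|\Gamma^TD^2\Gamma|\,|\Gamma^TD^{-2}\Gamma|$ is bounded. Let $p$ and $p'$ be maximal minors of $\Gamma$ whose row sets differ by exchanging $i$ and $j$, where $i<j$. By Cauchy–Binet, the product is at least $(pp'd_i/d_j)^2$, so $pp'\to0$. A subspace that is not a coordinate subspace has two such minors that are nonzero, as its reduced echelon basis shows.

(c) By (a) and (b), we may choose signs so that $g\to e_i$ with $\delta_i$ maximal, and $h(g)^2\to e^{-\delta_i}$. The $i$th terms in (A4) give
$$g^TMg\ge\{1-o(1)\}d_i^2e^{-\delta_i},\qquad g^TN^{-1}g\ge\{1-o(1)\}d_i^{-2}.$$
Both must therefore be asymptotic equalities. Thus $\|Dg\|=O(d_i)$ and $\|d_iD^{-1}g\|\to1$. Writing $g^{(j)}$ for the coordinates of $g$, we get $g^{(j)}d_i/d_j\to0$ for $j\ne i$.

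The vectors $f_j=e_j-g^{(j)}(g+e_i)/(1+g^{(i)})$, $j\ne i$, are columns of the reflection that takes $e_i$ to $-g$. They form an orthonormal basis of $g^\perp$, with $f_j\to e_j$ and $Df_j/d_j\to e_j$. Hence $f_j^TMf_l/(d_jd_l)\to A_{jl}$, and similarly for $N$. ∎

A general limit $(A,B)$ can be reduced to this case by rotations tending to $I$. Choose a unit upper triangular $T$ with $T^TBT$ diagonal. Put $Z=D^{-1}(\log T)D$ and $O=\exp(Z-Z^T)$. Since $\log T$ is strictly upper triangular, $O\to I$ and $DOD^{-1}\to T$. Thus $(O^TMO,O^TNO)$ is graded with limit $(T^TAT,T^TBT)$, and rescaling $D$ makes the second matrix $I$. These operations preserve the ratios $q_j=|A_{[j]}|/|B_{[j]}|$.

Now fix the errors and $K$ in (3.1), and let $t\to\infty$. The sample pair is graded with limit
$$A=S_{\varepsilon|X},\qquad B=A+S_X\hat b\hat b^T,$$
where $\hat b-b$ is the least squares slope of $\varepsilon$ on $X$. Almost surely $A>0$, because $n-2\ge r$. After the reduction the limit is $(I-yy^T,I)$, where
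$$1-\sum_{i\le j}y_i^2=q_j=\big(1+S_X\hat b_{[j]}^TA_{[j]}^{-1}\hat b_{[j]}\big)^{-1}$$
and $\hat b_{[j]}$ consists of the first $j$ coordinates of $\hat b$.

For $j<u$, the numbers $q_j$ and $y_j^2$ do not depend on $K$. They are positive almost surely, since $\hat b$ is nondegenerate normal and independent of $A$. For $j\ge u$, $q_j$ is of exact order $b_j^{-2}$ as $K\to\infty$. Therefore
$$\delta_j=\log\frac{q_{j-1}}{q_j}=\begin{cases}O(1),&j<u,\\2\log K+2\log\log K+O(1),&j=u,\\2\log K+O(1),&j>u.\end{cases}\tag{A5}$$

Fix a sufficiently large $K$, and apply Lemma A2 along any sequence $t\to\infty$ on which the chosen directions converge. The first index selected is $u$. Suppose the selected indices form a set $\mathcal I$ with $u\in\mathcal I\subsetneq\{1,\dots,u\}$. After they are deleted, the value of $\delta_j$ for $j\notin\mathcal I$ is
$$\log\Big(1+\frac{y_j^2}{q_j+\sum_{i\in\mathcal I,\,i<j}y_i^2}\Big).$$
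For $j<u$ this is at least $\log(1+y_j^2)$, which is positive and free of $K$. For $j>u$ it is at most $q_u/(q_{u-1}-q_u)$, which tends to zero as $K\to\infty$. For large $K$, the next index is thus less than $u$. By induction and compactness, $\mathcal G_u\to\mathcal W$ uniformly over runs.

By (A5) and parts (a) and (b), every FG optimum tends to $\mathcal E$, and $F_u\to\sum_{j\ge u}\delta_j$.

By (b), the set $\{H\ge0\}$ eventually lies in arbitrarily small disjoint neighborhoods of the coordinate subspaces. A descent path from $\mathcal G_u$ stays in this set, so all its points tend uniformly to $\mathcal W$. By (a), their gains have upper limit at most $\sum_{j\le u}\delta_j$. By (A5),
$$\sum_{j\le u}\delta_j\Big/\sum_{j\ge u}\delta_j\to1/u\qquad(K\to\infty).$$

These conclusions hold for almost every realization of the errors. Choose $K$ so that, with probability at least $1-\eta/2$, the comparisons above hold and the last ratio is below $1/u+\eta/2$. Then choose $t$ large enough to lose at most a further $\eta/2$ in probability. ∎

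### A.3 Proposition 3

We use the following theorem of Calderón (1973): *a real polynomial that is a quadratic form in $(s,t)\in\mathbb R^2$, is a quadratic form in $w\in\mathbb R^d$, and is everywhere nonnegative, is a sum of squares of real bilinear forms in $(s,t)$ and $w$.*

**Lemma A3.** $\|v_k\|^2\le e^{\gamma_k}-1$.

*Proof.* It suffices to treat $k=1$, and we drop the subscript. Multiply $M$ and $N$ by a common scalar so that $a=b=c$. Since $g$ is a global minimizer,
$$s^2w^TMw-2cst\|w\|^2+t^2w^TN^{-1}w\ge0$$
for all $s,t,w$. By Calderón's theorem this polynomial equals $\|sAw-tBw\|^2$ for some real matrices $A$ and $B$. Hence $A^TA=M$, $B^TB=N^{-1}$, and $C=A^TB$ satisfies $C+C^T=2cI$. The polynomial vanishes at $s=t=1$, $w=g$, so $Ag=Bg$ and $Mg=Cg$.

The matrix $C$ is normal, and its nonzero eigenvalues are those of $BA^T$. Therefore
$$\|C\|^2\le\|BA^T\|^2=\lambda_{\max}(MN^{-1})\le1 .$$
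Thus $c^2(1+\|v\|^2)=\|Mg\|^2\le1$. ∎

The next proof uses the spectral slicing familiar from the Weyl–von Neumann theorem (Kato 1966, Chapter X).

**Lemma A4.** *If $\operatorname{cond}(M)\le\kappa$, then $\ell:=\log\lambda_{\max}(M^{-1}N)\le F_1+F_1^{1/2}\log\kappa$.*

*Proof.* We may assume $U\ne0$. The leading eigenvector of $M^{-1/2}UM^{-1/2}$ gives a vector $z$ with $zz^T\le U$ and $\log(1+z^TM^{-1}z)=\ell$. Replacing $U$ by $zz^T$ cannot increase $F_1$, so assume $U=zz^T$.

Cover the log spectrum of $M$ by $p$ disjoint intervals of length at most $(\log\kappa)/p$. Let the columns of $\Gamma$ be the normalized nonzero projections of $z$ onto the corresponding spectral subspaces. Let $(\Gamma,\Gamma_0)$ be orthogonal. Since $\Gamma_0^Tz=0$,
$$|\Gamma^TN^{-1}\Gamma|=|\Gamma_0^TM\Gamma_0|/|N|=e^{-\ell}|\Gamma^TM^{-1}\Gamma| .$$
The matrices $\Gamma^TM\Gamma$ and $\Gamma^TM^{-1}\Gamma$ are diagonal. By the Kantorovich inequality, each product of corresponding entries is at most
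$$\cosh^2\{(\log\kappa)/(2p)\}\le\exp\{(\log\kappa)^2/(4p^2)\}.$$
Lemma A1 now gives $\ell-(\log\kappa)^2/(4p)\le pF_1$. Take $p=\max\{1,\lceil(\log\kappa)/(2F_1^{1/2})\rceil\}$. ∎

Let $q_{k,1}\le\dots\le q_{k,d}\le1$ be the $d-k$ eigenvalues of $N_k^{-1}M_k$ on $\mathcal G_k^\perp$, followed by $k$ ones. Define
$$\Delta_k=-\sum_l\log q_{k,l},\qquad \Pi_k=\sum_l(1-q_{k,l}).$$
These are the Wilks and Pillai measures of the signal that remains after $k$ steps. Restriction does not increase the condition number. Hence Lemma A4 and the interlacing $q_{k-1,l}\le q_{k,l}\le q_{k-1,l+1}$, with $q_{k-1,d+1}=1$, give
$$0\le\Delta_{k-1}-\Delta_k\le-\log q_{k-1,1}\le\gamma_k+L\gamma_k^{1/2}.\tag{A6}$$

The Pillai measure falls more slowly. By (A2),
$$\Pi_{k-1}-\Pi_k=1-b_k(g_k-v_k)^TM_{k-1}(g_k-v_k).$$
Cauchy–Schwarz against $g_k$ in the $M_{k-1}$ inner product shows that the quadratic form is at least $a_k(1-\|v_k\|^2)^2$. By Lemma A3,
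$$\Pi_{k-1}-\Pi_k\le1-e^{-\gamma_k}(1-2\|v_k\|^2)\le3\gamma_k.\tag{A7}$$

**Lemma A5.** *For $0\le j<u$,*
$$F_u\le u\gamma_{j+1}+(\Delta_0-\Delta_j)+4L\sum_{k\le j}\gamma_k .$$

*Proof.* Write $\widetilde M=\widetilde M_j$. Taking determinants in (A3) gives
$$\log(|\widetilde M|/|M|)=\Delta_0-\Delta_j-\sum_{k\le j}\gamma_k .$$
Since $\widetilde M\ge M$, interlacing gives $|\Gamma^T\widetilde M\Gamma|/|\Gamma^TM\Gamma|\le|\widetilde M|/|M|$. Let $\mathcal V$ attain $F_u(M,N)$, and let $W$ be its basis from Lemma A1 for the pair $(\widetilde M,N)$. Then
$$F_u\le2\log|W^TW|+\Delta_0-\Delta_j-\sum_{k\le j}\gamma_k.\tag{A8}$$

Put $\Psi=WW^T$, $x_k=g_k^T\Psi g_k$, $y_k=v_k^T\Psi v_k$, $c=c_{j+1}$ and $Q=I-P_{\mathcal G_j}$. Cauchy–Schwarz applied to (A3) gives, for each column $w$ of $W$,
$$1\ge\sum_{k\le j}c_k\big|(g_k^Tw)^2-(v_k^Tw)^2\big|+c\|Qw\|^2 .$$
Summing over the columns,
$$u\ge\sum_{k\le j}c_k|x_k-y_k|+c\operatorname{tr}(Q\Psi).\tag{A9}$$

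Let $\phi(x)=x$ for $0\le x\le1$ and $\phi(x)=1+\log x$ for $x>1$. A similar split into linear and logarithmic parts occurs in the relaxation of Nikolov (2014). The function $\phi$ is increasing and concave, and $1+\log x\le\phi(x)\le x$. Jensen's inequality, in an orthonormal basis beginning with $g_1,\dots,g_j$, yields
$$u+u\log c+\log|W^TW|\le\operatorname{tr}\phi(c\Psi)\le\sum_{k\le j}\phi(cx_k)+c\operatorname{tr}(Q\Psi).$$
Both $\phi(x)$ and $\phi(e^x)$ are 1-Lipschitz, and $c\le1$. Hence
$$\phi(cx_k)\le\gamma_k/2+\phi(c_kx_k)\le\gamma_k/2+\phi(c_ky_k)+c_k|x_k-y_k| .$$
Combining these inequalities with (A9), we get
$$2\log|W^TW|\le u\gamma_{j+1}+\sum_{k\le j}\{\gamma_k+2\phi(c_ky_k)\}.\tag{A10}$$

It remains to bound $y_k$. For $t>0$ let $E_t=t\widetilde M+N^{-1}/t$. By (A3), $E_t\ge tM_{k-1}+N_{k-1}^{-1}/t$. Testing step $k$ with a leading eigenvector of $N_{k-1}$ shows that $\lambda_{\max}(N_{k-1})\le\lambda_{\max}(M)/c_k^2$. Therefore
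$$E_t\ge\mu(t)(I-P_{\mathcal G_{k-1}}),\qquad\mu(t)=\max\Big\{c_k,\ t\lambda_{\min}(M),\ \frac{c_k^2}{t\lambda_{\max}(M)}\Big\}.$$
Since $v_k\perp\mathcal G_{k-1}$,
$$v_k^TE_t^{-1}v_k=\max_w\,(2v_k^Tw-w^TE_tw)\le\|v_k\|^2/\mu(t).$$
The columns $w_i$ are orthogonal for $E_t$. With $\alpha_i=w_i^T\widetilde Mw_i$, Bessel's inequality gives
$$\sum_i\frac{(v_k^Tw_i)^2}{t\alpha_i+(t\alpha_i)^{-1}}\le\frac{\|v_k\|^2}{\mu(t)} .$$
Integrating against $dt/t$ over $(0,\infty)$ gives $(\pi/2)y_k\le(2+\log\kappa)\|v_k\|^2/c_k$. By Lemma A3, $c_ky_k\le L(e^{\gamma_k}-1)$.

Finally, $\phi(Lx)\le L\phi(x)\le2L\log(1+x)$, so $\phi(c_ky_k)\le2L\gamma_k$. Substitute this into (A10) and (A8). ∎

We now prove the proposition. Put $T=\sum_{k\le u}\gamma_k$, so that $u\gamma_u\le T$, and note that $1\le L\le\Lambda$. Define two thresholds,
$$\tau_1=(L/\Lambda)^2\le1,\qquad \tau_2=\frac{\tau_1}{9\Lambda}=\Big(\frac{\log L}{3L}\Big)^2 .$$
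Let $i$ be the number of indices $k\le u-1$ with $\gamma_k>\tau_1$. These are the first $i$ indices, and (A6) gives $\Delta_0-\Delta_i\le(1+\Lambda)T\le2\Lambda T$.

*Case 1: $i=u-1$.* Lemma A5 with $j=u-1$ gives $F_u\le7\Lambda T$.

*Case 2: $i<u-1$ and $\gamma_u\ge\tau_2$.* Then $u\gamma_{i+1}\le u\tau_1\le9\Lambda T$. Lemma A5 with $j=i$ gives $F_u\le15\Lambda T$.

*Case 3: $i<u-1$ and $\gamma_u<\tau_2$.* By (A6), for every $l$,
$$q_{u-1,l}\ge e^{-1}L^{-1/3},\qquad 0\le\log(q_{u-1,l}/q_{i,l})\le1+L\tau_1^{1/2}.$$
Apply the inequality $x\le(1+x)(1-e^{-x})$ to these logarithms, sum over $l$, and use (A7):
$$\Delta_i-\Delta_{u-1}\le eL^{1/3}(2+L\tau_1^{1/2})(\Pi_i-\Pi_{u-1})\le3e\,(2L^{1/3}+L^{4/3}\tau_1^{1/2})\,T .$$
Here $2L^{1/3}\le L\le\Lambda$, and $L^{4/3}\tau_1^{1/2}=\{(\log L)^4/L\}^{1/3}\Lambda\le1.7\Lambda$. Thus $\Delta_i-\Delta_{u-1}\le23\Lambda T$. Lemma A5 with $j=u-1$ gives $F_u\le30\Lambda T$. ∎

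### A.4 Proposition 4

We first construct a pair whose gains collapse when its signal is reduced slightly. We then add a coordinate whose deflation makes exactly that reduction. Throughout, $m$ is sufficiently large and
$$s=m^{-1/4}(\log m)^{1/2},\qquad\sigma=s/\sqrt m,\qquad m'=\lceil80\sigma^{-2}\log(1/\sigma)\rceil .$$
Put $K=\exp(1+ms+m'\sigma)$. Then $\log K$ is of exact order $m^{3/4}(\log m)^{1/2}$.

**Lemma A6.** *There are a matrix $R$ and a vector $x$ such that $R$ and $S=R-xx^T$ have their spectra in $[1/K,K]$, and*

*(a) $F_m(S,R)\ge ms^2/10$;*

*(b) $F_1(S,R)<2s^2$;*

*(c) $F_1(S+\epsilon xx^T,R)<2\sigma^2$ whenever $s^2\le\epsilon<1$.*

*Proof.* Define disjoint intervals $[\lambda_i,r_i]$ by listing their images under the logarithm:
$$\begin{aligned}\text{lower family:}&\quad[-1-js-s^2/10,\ -1-js],&&0\le j<m,\\ \text{buffer:}&\quad[j\sigma,\ j\sigma+\sigma^2/10],&&0\le j<m'.\end{aligned}$$
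Since the endpoints interlace, the partial fraction expansion
$$f(\zeta):=\prod_i\frac{\lambda_i-\zeta}{r_i-\zeta}=1-\sum_i\frac{x_i^2}{r_i-\zeta}\tag{A11}$$
has positive coefficients $x_i^2$. With $R=\operatorname{diag}(r_i)$, the matrix $S=R-xx^T$ has eigenvalues $\lambda_i$. This is the classical secular equation for a rank-one modification (see Golub 1973).

For (a), take the span of the eigenvectors of $S$ with the $m$ smallest eigenvalues. On it, the determinant of $R^{-1}$ is at most the product of the $m$ largest eigenvalues of $R^{-1}$. Its gain is therefore at least the sum of $\log(r_i/\lambda_i)$ over the lower family, which is $ms^2/10$.

For (b) and (c) we use a criterion. Let $R-zz^T>0$, $f_z(\zeta)=1-z^T(R-\zeta I)^{-1}z$ and $0<\theta<\pi/2$. Then
$$\operatorname{Im}\{\zeta f_z(\zeta)\}\ge0\ \text{ whenever }\arg\zeta=\theta\quad\Longrightarrow\quad F_1(R-zz^T,R)\le-\log\cos^2\theta.\tag{A12}$$
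Indeed, with $t=|\zeta|$, the hypothesis says that $\sum_iz_i^2r_i/|r_i-\zeta|^2\le1$. This is equivalent to
$$zz^T\le R+t^2R^{-1}-2t\cos\theta\,I .$$
Thus $(R-zz^T)/t+tR^{-1}\ge2\cos\theta\,I$ for all $t>0$. Evaluating at a unit vector and minimizing over $t$ proves (A12).

On this ray, $f(\zeta)$ has argument $-\Theta$, where
$$0\le\Theta=\sum_i\int_{\log\lambda_i}^{\log r_i}k(y-\log t)\,dy,\qquad k(y)=\frac{\sin\theta}{2\cosh y-2\cos\theta}\le\frac{\sin\theta}{y^2+\sin^2\theta}.$$
The last function is unimodal, with maximum $1/\sin\theta$ and integral $\pi$. Its sum over a grid of spacing $\omega\le\sin\theta$ is therefore at most $(1+\pi)/\omega$. Consequently, a family of intervals of length $\omega^2/10$ and spacing $\omega\le\sin\theta$ contributes at most $\omega/2$ to $\Theta$.

For (b), take $\sin\theta=s$. Then $\Theta\le(s+\sigma)/2\le\theta$, so $\operatorname{Im}\{\zeta f(\zeta)\}\ge0$. By (A12), $F_1(S,R)\le-\log(1-s^2)<2s^2$.

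For (c), take $\sin\theta=\sigma$ and $z=(1-\epsilon)^{1/2}x$, so that $f_z=\epsilon+(1-\epsilon)f$. Suppose first that $t\ge1$. The lower family contributes to $\Theta$ at most
$$\frac{s^2}{10}\sum_{j\ge0}\frac{\sigma}{(1+js)^2}\le\frac\sigma2 ,$$
and the buffer contributes at most $\sigma/2$. Thus $\Theta\le\theta$, and $\operatorname{Im}\{\zeta f_z(\zeta)\}\ge0$.

Suppose now that $t<1$. Write $f=f_-f_+$, where $f_-$ is the product over the lower family and $f_+$ is the product over the buffer. Since $\operatorname{Re}\{(1-\xi)^{-1}\}\ge1/2$ for $|\xi|<1$,
$$-\log|f_+(\zeta)|=\sum_{\text{buffer}}\int_{\lambda_i}^{r_i}\operatorname{Re}\frac1{1-\zeta/y}\,\frac{dy}y\ge\frac{m'\sigma^2}{20}\ge4\log(1/\sigma).$$
Expanding $f_-$ as in (A11) gives $f_-(\zeta)=p_0-\sum_ip_i\zeta/(r_i-\zeta)$. Here $p_0=f_-(0)$ and the $p_i$ are positive, and together they sum to one. Since $|r_i-\zeta|\ge t\sigma$, we have $|f_-|\le1/\sigma$. Hence $|f|\le\sigma^3$, and
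$$\operatorname{Im}\{\zeta f_z(\zeta)\}\ge t(\epsilon\sigma-\sigma^3)\ge0 .$$
Now (A12) proves (c). ∎

**Lemma A7.** *Let $R>0$ and $a>0$. Suppose that the vectors $v,z$ and the scalar $\tau$ satisfy $(R-aI)v=\tau z$, and that $\widetilde S=R-zz^T-avv^T>0$. Define*
$$M=\begin{pmatrix}a&av^T\\av&R-zz^T\end{pmatrix},\qquad U=\begin{pmatrix}\tau\\z\end{pmatrix}\begin{pmatrix}\tau\\z\end{pmatrix}^T .$$
*Put $b=(a+\tau^2-v^TRv)^{-1}$ and $\gamma_*=-\log(ab)$. Then $M>0$, and for $w=(w_0,\bar w^T)^T$,*
$$\begin{aligned}w^TMw&=a(w_0+v^T\bar w)^2+\bar w^T\widetilde S\bar w,\\ w^TN^{-1}w&=b(w_0-v^T\bar w)^2+\bar w^TR^{-1}\bar w.\end{aligned}\tag{A13}$$
*Moreover, $F_{l+1}(M,N)\ge\gamma_*+F_l(\widetilde S,R)$ for each $l$ up to the order of $R$. If*
$$F_1(\widetilde S,R)+2\log(1+\|v\|^2)<\gamma_*,\tag{A14}$$
*then the first direction of every run is $\pm e_1$, its gain is $\gamma_*$, and the deflated pair is $(R-zz^T,R)$.*

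*Proof.* The first identity in (A13) is immediate and shows that $M>0$. The off-diagonal block of $N$ is $av+\tau z=Rv$, and its lower block is $R$. Block inversion gives $b>0$ and the second identity.

By (A13), the gain of $\operatorname{span}(e_1)\oplus\mathcal V$, for $\mathcal V\perp e_1$, is $\gamma_*$ plus the gain of $\mathcal V$ for $(\widetilde S,R)$. Cauchy–Schwarz also gives
$$h(w)\ge e^{-\gamma_*/2}(w_0^2-\|v\|^2\|\bar w\|^2)+e^{-F_1(\widetilde S,R)/2}\|\bar w\|^2 .$$
Under (A14), this exceeds $e^{-\gamma_*/2}\|w\|^2$ unless $\bar w=0$. ∎

Take $R$ and $x$ from Lemma A6. For $\epsilon\in[3s^2,4s^2]$, set $a=K^5$ and
$$z=(1-\epsilon)^{1/2}x,\qquad\tau=\Big(\frac{a\epsilon}{1-\epsilon}\Big)^{1/2},\qquad v=-\Big(\frac\epsilon a\Big)^{1/2}(I-R/a)^{-1}x .$$
Then $(R-aI)v=\tau z$. Since $\|x\|^2\le K$ and $\|R/a\|\le K^{-4}$,
$$\|\widetilde S-S\|=O(K^{-3}),\qquad\|v\|^2=O(K^{-4}),\qquad\gamma_*=-\log(1-\epsilon)+O(K^{-8}).$$
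As $S\ge I/K$, the matrix $\widetilde S$ lies between $\{1-O(K^{-2})\}S$ and $\{1+O(K^{-2})\}S$. The number $K$ grows faster than every power of $m$. Hence, for large $m$, we have $2.5s^2<\gamma_*<5s^2$, and (A14) follows from Lemma A6(b).

We call the pair given by Lemma A7 a *main block*. It has the following properties.

- Its first direction is unique up to sign and has gain $\gamma_*$.
- Its deflated pair has $F_1<2\sigma^2$, by Lemma A6(c).
- It has $F_{m+1}\ge\gamma_*+ms^2/10-O(mK^{-2})\ge ms^2/10$, by Lemma A6(a).
- Its matrix $M$ has spectrum in $[K^{-2},K^6]$, by (A13).

Let $p=\lfloor u/(m+1)\rfloor\ge1$. Choose $p$ main blocks with distinct values of $\gamma_*$, which is possible because $\gamma_*$ is continuous and nonconstant in $\epsilon$. Form their direct sum with $u$ scalar pairs $(1,e^{\delta})$ having distinct $\delta\in(2\sigma^2,3\sigma^2)$. The resulting $M$ has condition number at most $K^8$.

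For a direct sum, Cauchy–Schwarz gives
$$h(w)\ge\sum_lh_l(w_l),\tag{A15}$$
where $w_l$ and $h_l$ refer to block $l$. If one block has strictly the largest $F_1$, every minimizing direction therefore lies in that block. Thus the run takes the first direction of each main block and then $u-p$ scalar blocks, in a unique order. Since $u<2p(m+1)$ and $\sigma^2=s^2/m$,
$$H(\mathcal G_u)<5ps^2+3u\sigma^2\le12ps^2 .$$
On the other hand, we can take $m+1$ dimensions from each main block and the remaining dimensions from the scalar blocks. This gives $F_u\ge pms^2/10$. ∎

### A.5 Proposition 5

The upper bound follows from Propositions 1 and 3. For the lower bound, fix $c_0\le1/2$ with $2C_0c_0^{3/4}\le1/2$, and put $m=\lfloor c_0\min\{u,\Lambda\}\rfloor$. We may assume $m_0\ge11$.

If $m<m_0$, then $\min\{u,\Lambda\}$ is bounded by an absolute constant, and $\rho\ge1$ suffices. Otherwise $m<u$ and $11\le m\le c_0\Lambda\le L^{4/3}$, so $L\ge6$. Then
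$$C_0m^{3/4}(\log m)^{1/2}\le2C_0c_0^{3/4}L\le L/2\le\log\kappa .$$
Proposition 4 gives $\rho(u,\kappa)\ge m/120$. ∎

### A.6 Proposition 6

Let $R=\operatorname{diag}(r_1,\dots,r_{u-1})$ have distinct entries close to $2$. For small $\eta>0$, apply Lemma A7 with
$$a=1,\qquad v=\eta(1,\dots,1)^T,\qquad\tau=(1+v^TRv)^{1/2},\qquad z=(R-I)v/\tau .$$
Then $b=1/2$ and $\gamma_*=\log2$. Since $\widetilde S\to R$ as $\eta\to0$, condition (A14) holds for small $\eta$. The first direction is thus $\pm e_1$.

We claim that the envelope of this pair is $\mathbb R^u$. Otherwise some $w\ne0$ satisfies $Mw=\lambda w$ and $Uw=0$, so also $Nw=\lambda w$. The first coordinates of $Mw$ and $N^{-1}w$ give
$$w_0+v^T\bar w=\lambda w_0,\qquad w_0-v^T\bar w=2w_0/\lambda .$$
Since $\lambda+2/\lambda>2$, we get $w_0=0$ and $v^T\bar w=0$. But then $R\bar w=\lambda\bar w$, so $\bar w$ is a nonzero multiple of a coordinate vector. This contradicts $v^T\bar w=0$.

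By (A13), the two constraints imposed by $e_1$ are $w_0=0$ and $w_0=-v^T\bar w$. Normalize $\|\bar w\|=1$. In either case, uniformly in $\bar w$,
$$\frac{h(w)^2}{\|w\|^4}=(\bar w^TR\bar w)(\bar w^TR^{-1}\bar w)+\eta^2\psi(\bar w)+O(\eta^4),$$
where $\psi$ is continuous and free of $\eta$. The first term is at least $1$, with equality only at the signed coordinate vectors. At the $i$th of these, $\psi$ equals
$$\frac{r_i}2-\frac{(r_i-1)^2}{r_i}\qquad\text{or}\qquad 2r_i-2-\frac{(r_i-1)^2+1}{r_i},$$
respectively. At $r_i=2$ these values are $1/2$ and $1$, so they are positive for $r_i$ near $2$. By compactness, for small $\eta$ we have $h(w)>\|w\|^2$ for every nonzero $w$ in either constraint hyperplane.

Now append a block of dimension $d-u\ge u-1$ with $M=I$ and $U=0$. The envelope is the first block, and $h(w)=\|w\|^2$ on the second. By (A15), the first direction is still $\pm e_1$. Inductively, at each later step the feasible space is the constraint hyperplane in the first block plus a nonzero subspace of the second. By (A15), every minimizer lies in the second block.

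The constraint vectors are linearly independent at every step, so the feasible spheres depend continuously on the matrices and the earlier directions. As the estimated matrices converge, every limit point of the estimated directions is therefore a sequence of population directions. Each such sequence spans a subspace $\mathcal V$ with $\operatorname{tr}(P_{\mathcal V}P_{\mathcal E})=1$. Hence $\|\widehat P-P_{\mathcal E}\|_F^2\to2u-2$ in probability. ∎

## References

Calderón, A. P. (1973). A note on biquadratic forms. *Linear Algebra and its Applications*, **7**, 175–177.

Çivril, A. and Magdon-Ismail, M. (2009). On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science*, **410**, 4801–4811.

Cook, R. D., Forzani, L. and Su, Z. (2015). Algorithms for envelope estimation II. arXiv:1509.03767.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B*, **75**, 851–877.

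Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with discussion). *Statistica Sinica*, **20**, 927–1010.

Cook, R. D. and Zhang, X. (2014). Algorithms for envelope estimation. arXiv:1403.4138.

Di Summa, M., Eisenbrand, F., Faenza, Y. and Moldenhauer, C. (2014). On largest volume simplices and sub-determinants. arXiv:1406.3512.

Golub, G. H. (1973). Some modified matrix eigenvalue problems. *SIAM Review*, **15**, 318–334.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer, Berlin.

Nikolov, A. (2014). Randomized rounding for the largest simplex problem. arXiv:1412.0036.

Su, Z. and Cook, R. D. (2011). Partial envelopes for efficient estimation in multivariate linear regression. *Biometrika*, **98**, 133–146.

Zhang, X. and Mai, Q. (2017). Model-free envelope dimension selection. arXiv:1709.03945.
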